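# Truncated polynomial Krylov methods: Limiting behavior for normal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched Krylov methods usually take their bases from the truncated Arnoldi process, which orthogonalizes each new vector against only $k$ predecessors. Without orthogonalization this is the power method. We ask what replaces the dominant eigenvector when $k\ge2$. For normal matrices we derive an adjoint Arnoldi relation that yields a nondecreasing quantity for every $k$. It shows that the process terminates only if it coincides with the full Arnoldi process, and that otherwise the vectors concentrate on eigenvalues near algebraic curves of bounded degree. For $k=2$ we determine the limit for every normal matrix and every starting vector. Apart from the Lanczos case, the recurrence either converges to the Chebyshev recurrence of a minimum-area (Löwner) ellipse of eigenvalues, or becomes periodic on a triangle or a parallelogram of eigenvalues. This gives the region and the rate of convergence of the truncated method.

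## 1 Introduction

The truncated Arnoldi process underlies the incomplete orthogonalization method for linear systems [2] and for matrix functions [3, 4], and it is the standard basis generator in sketched Krylov methods [5, 6]. Its cost per step is constant. However, its coefficients depend on the current vectors, so it is a nonlinear iteration, and little is known about its long-term behavior.

Palitta, Schweitzer and Simoncini [1] related the truncated, sketched and full Arnoldi approximations of $f(A)b$ through rank-one modifications. In their discussion of stability [1, section 7], they recall that without orthogonalization the basis vectors tend to the dominant eigenvector. They state, without proof, that something similar happens for a small truncation parameter $k$. This cannot be convergence to one direction, since any $k+1$ consecutive vectors are orthonormal. We therefore ask: *what takes the place of the dominant eigenvector in the truncated Arnoldi process?*

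To our knowledge this question has not been studied. The Faber–Manteuffel theorem [7] describes when truncation loses nothing. The error bounds in [4] are expressed through the computed Hessenberg matrix, and [8] bounds the growth of the basis condition number in one step. For the related method Orthomin($k$), asymptotic rates were studied for special normal systems in [9]. General limit theorems exist for *restarted* iterations, from Akaike [10] to the recent resolution of Forsythe's conjecture [11–14]. There, each cycle starts afresh from one vector, whereas a truncated recurrence never restarts.

In this work we treat normal matrices. For all $k$ we find a nondecreasing quantity $\Phi_d$, computable from the Hessenberg matrix (Proposition 3.1). It forces the vectors to concentrate near algebraic curves, with a bound independent of the matrix size (Theorem 3.3). Our main result, Theorem 4.1, answers the question for $k=2$, the choice that mimics the Lanczos method and is used in [1, 4]. It needs no genericity assumption. It also identifies the set that replaces the field of values in the convergence theory of the truncated method (Theorem 5.1).

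Some ideas have precedents. Bounding the drift of coefficients by the increments of a monotone quantity is a strategy from the work on Forsythe's conjecture; see [13]. Normality is used to obtain monotonicity for restarted GMRES in [15]. Our $\Phi_d$ is a partial trace of a self-commutator, a quantity classically linked to area [16]. Ellipses are also known to characterize three-term recurrences for Bergman polynomials [17].

Section 2 collects background material. Section 3 treats general $k$, section 4 determines the limit for $k=2$, and section 5 applies it to the truncated approximation. Section 6 concludes, and two longer proofs are given in the appendix. We write $\|\cdot\|$ for the Euclidean norm and assume exact arithmetic.

## 2 Background material

### 2.1 The truncated Arnoldi process

Let $A\in\mathbb C^{n\times n}$, $\|b\|=1$ and $k\ge2$. Starting from $u_1=b$, the process computes unit vectors by

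$$h_{j+1,j}u_{j+1}=Au_j-\sum_{i=j-k+1}^{j}h_{ij}u_i,\qquad h_{ij}=u_i^*Au_j,\quad h_{j+1,j}\ge0 .$$

It *terminates* at step $d$ if $h_{d+1,d}=0$. Vectors and coefficients that are not defined by this recurrence are set to zero. With $U=[u_1,u_2,\dots]$ and the banded matrix $H=(h_{ij})$ we have $AU=UH$. If $U_d$ and $H_d$ denote the leading parts, the truncated FOM approximation of $f(A)b$ is

$$f_d^{\rm tr}=U_df(H_d)e_1 .$$

The process need not stop at $d=n$, and $f_d^{\rm tr}$ remains meaningful afterwards.

From now on **$A$ is normal**. Let $\Lambda$ be the set of distinct eigenvalues whose eigenspaces are not orthogonal to $b$, and let $x_\lambda$ be the normalized projection of $b$ onto the eigenspace of $\lambda$. The span of the $x_\lambda$ contains all $u_j$ and is invariant under $A$ and $A^*$. We restrict $A$ to it, so that all eigenvalues are simple. We write $u(\lambda)=x_\lambda^*u$ and $\mathcal V_{\mathcal S}=\operatorname{span}\{x_\lambda:\lambda\in\mathcal S\}$.

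### 2.2 Löwner ellipses

Every nondegenerate filled ellipse has exactly one representation

$$\mathcal E(\alpha,\beta,\gamma)=\{\alpha+\beta w+\gamma\bar w:|w|\le1\},\qquad \beta>|\gamma| .$$

Its semi-axes are $\beta\pm|\gamma|$ and its area is $\pi(\beta^2-|\gamma|^2)$. A compact set that does not lie on a line has a unique enclosing ellipse of least area, its *Löwner ellipse*. By John's theorem [18], if this ellipse is the unit disc, then there are probability weights $\mu_w$ on the points $w$ of the set with $|w|=1$ such that

$$\textstyle\sum\mu_ww=\sum\mu_ww^2=0. \tag{2.1}$$

## 3 The adjoint Arnoldi relation

The columns of $H$ describe $A$ exactly. We show that its rows describe $A^*$ up to a square summable error. Define $R=[r_1,r_2,\dots]$ and $\Phi_d$ by

$$A^*U=UH^*+R,\qquad \Phi_d=h_{d+1,d}^2-\sum_{i\le d<l}|h_{il}|^2 . \tag{3.1}$$

**Proposition 3.1.** *For every step $d$ of the process,*

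$$\Phi_d=\sum_{j=1}^d\|r_j\|^2\le h_{d+1,d}^2\le\|A\|^2 .$$

*Proof.* Row $j$ of $H$ consists of the numbers $h_{jl}=u_j^*Au_l$ with $j-1\le l\le j+k-1$. The nonzero vectors among $u_{j-1},\dots,u_{j+k-1}$ are orthonormal. Hence $r_j$ is the component of $A^*u_j$ orthogonal to them, and

$$\|A^*u_j\|^2=\sum_l|h_{jl}|^2+\|r_j\|^2,\qquad \|Au_j\|^2=\sum_i|h_{ij}|^2 .$$

The left-hand sides agree by normality. Subtract and sum over $j\le d$. The entries of $H_d$ cancel, which leaves the stated identity. The inequalities are immediate. ∎

**Corollary 3.2.** *Either all $r_j$ vanish and the process coincides with the full Arnoldi process, or it never terminates. Moreover, if $c$ is the logarithmic capacity of the convex hull of $\Lambda$ and $u_{d+1}\ne0$, then*

$$\kappa_2(U_{d+1})\ \ge\ \frac12\prod_{j=1}^d\frac{h_{j+1,j}}{c}\ \ge\ \frac12\prod_{j=1}^d\frac{\sqrt{\Phi_j}}{c}. \tag{3.2}$$

*Proof.* Termination at step $d$ gives $\Phi_d=0$, so all $r_j$ vanish. Suppose that all $r_j$ vanish and that $u_1,\dots,u_l$ are orthonormal. For $i\le l-k$ we get

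$$h_{l+1,l}u_i^*u_{l+1}=(A^*u_i)^*u_l=0,$$

because $A^*u_i\in\operatorname{span}\{u_1,\dots,u_{l-1}\}$. By induction all vectors are orthonormal.

The distance of $u_{d+1}$ from the span of $u_1,\dots,u_d$ equals $\min_q\|q(A)b\|/\prod_{j\le d}h_{j+1,j}$, where $q$ ranges over monic polynomials of degree $d$. On a convex set of capacity $c$, the monic Faber polynomial of degree $d$ is bounded by $2c^d$ [19]. The distance is an upper bound for $\sigma_{\min}(U_{d+1})$, and $\|U_{d+1}\|\ge1$. ∎

Since $\Phi_j$ is nondecreasing, a single value $\Phi_j>c^2$ certifies exponential growth of the condition number from that step on.

The next result is a first analogue of the convergence of the power method.

**Theorem 3.3.** *Let $\|A\|\le1$, let $m=4k-6$, and suppose that the process does not terminate. There are real-valued polynomials $Q_j(z)=\sum_{s+t\le m}c^{(j)}_{st}z^s\bar z^t$, with coefficient vectors of unit norm, such that*

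$$\sum_{j=1}^\infty\|Q_j(A)u_j\|^2\le C_k ,$$

*where $C_k$ depends only on $k$. If no real algebraic curve of degree at most $m$ contains more than $N$ points of $\Lambda$, then there are sets $\mathcal S_j\subseteq\Lambda$ with $|\mathcal S_j|\le N$ and $\sum_j\operatorname{dist}(u_j,\mathcal V_{\mathcal S_j})^2<\infty$.*

*Proof.* From $AU=UH$ and (3.1),

$$A^s(A^*)^tU=UH^s(H^*)^t+A^s\sum_{i=0}^{t-1}(A^*)^{t-1-i}R\,(H^*)^i .$$

For $s+t\le m$, the vectors $H^s(H^*)^te_j$ are supported on the at most $2m(k-1)+1$ indices $l$ with $|l-j|\le m(k-1)$. There are $(m+1)(m+2)/2>2m(k-1)+1$ such vectors, so some combination with unit coefficient vector vanishes. As $\|H\|\le k+1$, the corresponding polynomial $Q$ satisfies

$$\|Q(A)u_j\|\le C_k'\max_{|l-j|\le m(k-1)}\|r_l\| .$$

The same bound holds for $\operatorname{Re}Q$ and $\operatorname{Im}Q$, and one of them has coefficient norm at least $1/\sqrt2$. Normalize it to obtain $Q_j$, sum over $j$, and apply Proposition 3.1.

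Under the additional assumption, compactness gives $\eta>0$ such that every normalized real-valued $Q$ satisfies $|Q(\lambda)|<\eta$ for at most $N$ points of $\Lambda$. Let $\mathcal S_j$ consist of these points for $Q_j$. Then $\operatorname{dist}(u_j,\mathcal V_{\mathcal S_j})\le\|Q_j(A)u_j\|/\eta$. ∎

For complex eigenvalues in general position one can take $N=m(m+3)/2=(2k-3)(4k-3)$, whatever the size of $A$. For $k=2$ the curves are conics and $N=5$.

## 4 The limit of the three-term recurrence

Let $k=2$, and write $\alpha_j=h_{jj}$, $\beta_j=h_{j+1,j}$ and $\gamma_j=h_{j,j+1}$. Then $\Phi_j=\beta_j^2-|\gamma_j|^2$ and

$$\begin{aligned}Au_j&=\gamma_{j-1}u_{j-1}+\alpha_ju_j+\beta_ju_{j+1},\\ A^*u_j&=\beta_{j-1}u_{j-1}+\bar\alpha_ju_j+\bar\gamma_ju_{j+1}+r_j .\end{aligned}\tag{4.1}$$

If $\Lambda$ lies on a line, this is the Lanczos process for a shifted and rotated Hermitian matrix. All other cases are covered by the following theorem.

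**Theorem 4.1.** *Let $A$ be normal, let $k=2$, and suppose that $\Lambda$ does not lie on a line. Then the process does not terminate. There are a periodic sequence $(\hat\alpha_j,\hat\beta_j,\hat\gamma_j)$ and a set $\mathcal S\subseteq\Lambda$ such that*

$$(\alpha_j,\beta_j,\gamma_j)-(\hat\alpha_j,\hat\beta_j,\hat\gamma_j)\to0,\qquad \sum_j\operatorname{dist}(u_j,\mathcal V_{\mathcal S})^2<\infty ,$$

*and exactly one of the following holds.*

*(i) The sequence is constant. The ellipse $\mathcal E=\mathcal E(\hat\alpha,\hat\beta,\hat\gamma)$ is the Löwner ellipse of $\mathcal S=\Lambda\cap\partial\mathcal E$, and hence of $\Lambda\cap\mathcal E$. The numbers $\pi\Phi_j$ increase to its area.*

*(ii) The sequence is nonconstant with period 3, and $\mathcal S$ consists of three eigenvalues.*

*(iii) The sequence is nonconstant with period 4, and $\mathcal S$ consists of the four vertices of a parallelogram.*

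In case (i) the limit is the Chebyshev recurrence for the foci of $\mathcal E$, familiar from the Chebyshev iteration [20]. Here the process finds the ellipse by itself.

The proof has three steps. We interpret $\Phi_j$ as an area, classify all possible limits, and then exclude a slow drift among them.

**Lemma 4.2.** *Let $\mathcal S\subseteq\Lambda\cap\mathcal E(\alpha,\beta,\gamma)$, and let $u,v\in\mathcal V_{\mathcal S}$ be orthonormal. Then $|v^*Au|^2-|u^*Av|^2\le\beta^2-|\gamma|^2$.*

*Proof.* On $\mathcal V_{\mathcal S}$ we have $A=\alpha I+\beta W+\gamma W^*$ with $\|W\|\le1$. Put $x=v^*Wu$ and $y=u^*Wv$. The left-hand side equals

$$|\beta x+\gamma\bar y|^2-|\beta y+\gamma\bar x|^2=(\beta^2-|\gamma|^2)(|x|^2-|y|^2),$$

and $|x|\le1$. ∎

If $r_1=0$, then $\bar\lambda$ is an affine function of $\lambda$ on $\Lambda$, so $\Lambda$ lies on a line. Under the assumptions of Theorem 4.1 we therefore have $\Phi_j\ge\Phi_1>0$. The process does not terminate, and $\Phi_j$ increases to a limit $\Phi>0$.

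A *limit sequence* is a sequence $v_i=\lim_mu_{j_m+i}$, $i\in\mathbb Z$, where $j_m\to\infty$. By compactness, every sequence of indices tending to infinity has a subsequence that generates one. Any three consecutive $v_i$ are orthonormal. They satisfy (4.1) without the term $r_j$, with limit coefficients for which $\hat\beta_j^2-|\hat\gamma_j|^2=\Phi$. Thus each component $y_j=v_j(\lambda)$ solves

$$\begin{aligned}\lambda y_j&=\hat\gamma_{j-1}y_{j-1}+\hat\alpha_jy_j+\hat\beta_jy_{j+1},\\ \bar\lambda y_j&=\hat\beta_{j-1}y_{j-1}+\overline{\hat\alpha_j}\,y_j+\overline{\hat\gamma_j}\,y_{j+1},\end{aligned}\qquad j\in\mathbb Z. \tag{4.2}$$

We call $\lambda\in\mathbb C$ *compatible* if (4.2) has a nonzero solution. Let $\mathcal S$ be the set of compatible points in $\Lambda$, so that $v_j\in\mathcal V_{\mathcal S}$. The next two results are proved in the appendix.

**Proposition 4.3.** *Every limit sequence is of one of the following two types.*

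*(a) The coefficients are constant, the compatible points form the boundary of $\mathcal E=\mathcal E(\hat\alpha,\hat\beta,\hat\gamma)$, and $\mathcal E$ is the Löwner ellipse of $\mathcal S$.*

*(b) The ratio $\hat\gamma_j/\hat\beta_j$ is not constant, the coefficients have period $\nu\in\{3,4\}$, and $|\mathcal S|=\nu$. If $\nu=4$, then $\hat\alpha_j$ is constant and $\mathcal S$ is the vertex set of a parallelogram with center $\hat\alpha_j$.*

Put $\rho_j=\max_{|l-j|\le40}\|r_l\|$. By Proposition 3.1, $\sum_j\rho_j^2<\infty$. A drift of order $\rho_j$ need not be summable, so it is essential that the drift is of second order.

**Lemma 4.4.** *Let $(j_m)$ generate a limit sequence, and write $\rho=\rho_{j_m}$. As $m\to\infty$, for $j_m\le j\le j_m+20$ we have $u_j(\lambda)=O(\rho)$ for all $\lambda\in\Lambda\setminus\mathcal S$. For type (b), moreover,*

$$\beta_{j+\nu}-\beta_j=O(\rho^2),\qquad\gamma_{j+\nu}-\gamma_j=O(\rho^2),$$

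*and, if $\nu=3$, also $\alpha_{j+3}-\alpha_j=O(\rho^2)$.*

*Proof of Theorem 4.1.* Suppose first that all limit sequences are of type (a). Then the differences of consecutive coefficient triples tend to zero. Each limit point of the triples represents the Löwner ellipse of a subset of $\Lambda$, so there are finitely many limit points. Hence the coefficients converge, and (i) holds.

Now suppose that some limit sequence is of type (b). Let $W_j=(\beta_i,\gamma_i)_{i=j}^{j+11}$, and let $\hat W$ be the limit of $W_{j_m}$ along the generating indices. We claim that there are $\eta>0$, $C$ and $j_0$ such that

$$j\ge j_0\ \text{ and }\ \|W_j-\hat W\|\le\eta\quad\Longrightarrow\quad\|W_{j+12}-W_j\|\le C\rho_j^2. \tag{4.3}$$

Otherwise there are indices $i_m\to\infty$ with $W_{i_m}\to\hat W$ and $\|W_{i_m+12}-W_{i_m}\|>m\rho_{i_m}^2$. A subsequence generates a limit sequence. Since it starts with $\hat W$, it is of type (b), and Lemma 4.4 gives a contradiction.

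Choose $j_1\ge j_0$ with $\|W_{j_1}-\hat W\|\le\eta/2$ and $C\sum_{j\ge j_1}\rho_j^2\le\eta/2$. By (4.3) and induction, the points $W_{j_1+12m}$ stay within $\eta$ of $\hat W$ and form a Cauchy sequence. So $(\beta_j,\gamma_j)$ is asymptotically periodic, and all limit sequences have the same $(\hat\beta_j,\hat\gamma_j)$ up to a shift. In particular, all are of type (b) with the same $\nu$.

It remains to treat $\alpha_j$. If $\nu=3$, the subsequence argument used for (4.3) gives $|\alpha_{j+3}-\alpha_j|\le C\rho_j^2$ for large $j$, so $\alpha_j$ converges along residue classes modulo 3. If $\nu=4$, then $\alpha_{j+1}-\alpha_j\to0$ and every limit point of $\alpha_j$ is the midpoint of two eigenvalues, so $\alpha_j$ converges.

In all cases the limit sequences now have the same coefficients up to a shift, and hence the same set $\mathcal S$. The subsequence argument and Lemma 4.4 give $|u_j(\lambda)|\le C\rho_j$ for $\lambda\notin\mathcal S$ and large $j$. This proves the square summability. ∎

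**Remark 4.5.** In case (i), write $\lambda=\hat\alpha+\hat\beta w_\lambda+\hat\gamma\bar w_\lambda$ for $\lambda\in\mathcal S$. The appendix shows that $v_{j+1}(\lambda)=w_\lambda v_j(\lambda)$. With weights $|v_j(\lambda)|^2$, the relations $v_j^*v_{j+1}=v_j^*v_{j+2}=0$ are exactly John's conditions (2.1). This explains why orthogonalizing against two predecessors produces an ellipse of least area.

The monotonicity of $\Phi_j$ can identify the limit after finitely many steps.

**Corollary 4.6.** *Consider the subsets of $\Lambda$ that have at most four points or whose Löwner ellipse differs from that of $\Lambda$. If some $\pi\Phi_j$ exceeds the areas of all their Löwner ellipses (taken as zero for collinear sets), then case (i) holds and $\mathcal E$ is the Löwner ellipse of $\Lambda$.*

*Proof.* By Lemma 4.2 applied to a limit sequence, the Löwner ellipse of $\mathcal S$ has area at least $\pi\Phi\ge\pi\Phi_j$. So $\mathcal S$ is not one of these subsets. ∎

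**Example 4.7.** Both periodic cases occur; we take equal weights $|b(\lambda)|^2$.

For $\Lambda=\{0,1,\mathrm i\}$, orthogonality in three dimensions makes $u_{j+3}$ a multiple of $u_j$. Here $\gamma_1=-\mathrm i/3$ and $\gamma_3=0$, which is case (ii).

For $\Lambda=\{\pm1,\pm(1+\mathrm i)\}$, the $u_j$ are alternately even and odd functions on $\Lambda$, so $u_{j+4}$ is a multiple of $u_j$. Here $\gamma_1\ne0$ and $\gamma_4=0$, which is case (iii).

## 5 Error analysis of the truncated FOM approximation

We keep the assumptions of Theorem 4.1. Write $u_{d+1}=\pi_d(A)b$, where $\pi_d(z)=\det(zI-H_d)/\prod_{j\le d}\beta_j$. For $f(z)=1/(\zeta-z)$, the relation $AU=UH$ gives

$$b-(\zeta I-A)U_d(\zeta I-H_d)^{-1}e_1=\frac{u_{d+1}}{\pi_d(\zeta)} . \tag{5.1}$$

The residual norm is therefore $\operatorname{res}_d(\zeta)=1/|\pi_d(\zeta)|$, understood as $\infty$ at zeros of $\pi_d$.

Let $\nu\in\{1,3,4\}$ be the period in Theorem 4.1, and define

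$$M(z)=M_\nu(z)\cdots M_1(z),\qquad M_j(z)=\begin{bmatrix}(z-\hat\alpha_j)/\hat\beta_j&-\hat\gamma_{j-1}/\hat\beta_j\\1&0\end{bmatrix}.$$

Let $G(z)$ be the $\nu$th root of the spectral radius of $M(z)$, and set $\Omega=\{z:G(z)\le1\}$. The determinant of $M(z)$ is a constant of modulus less than one. Hence $\Omega$ is the preimage of a filled ellipse under the polynomial $\operatorname{tr}M(z)$, and its complement is connected. In case (i), $\Omega=\mathcal E$ and the level curves of $G$ outside $\Omega$ are the confocal ellipses. Finally, let $Z$ be the part of the spectrum of $H$, as an operator on $\ell^2$, that lies outside $\Omega$.

**Theorem 5.1.**

*(a) If $G(\zeta)<1$, the method diverges exponentially: $\liminf_d\operatorname{res}_d(\zeta)^{1/d}\ge1/G(\zeta)$.*

*(b) The set $Z$ contains $\Lambda\setminus\Omega$ and has no accumulation point outside $\Omega$. For $\zeta\notin\Omega\cup Z$,*

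$$\lim_{d\to\infty}\min\{\operatorname{res}_{d-1}(\zeta),\operatorname{res}_d(\zeta)\}^{1/d}=1/G(\zeta)<1 .$$

*(c) In case (i), let $\varrho>1$ and let $f$ be analytic in a neighborhood of $\{G\le\varrho\}\cup Z$. Then $\|f(A)b-f_d^{\rm tr}\|=O(\varrho^{-d})$.*

*Proof.* Put $Y_d=(\pi_d(\zeta),\pi_{d-1}(\zeta))^T$. By (4.1) and Theorem 4.1,

$$Y_{(m+1)\nu}=(M(\zeta)+o(1))Y_{m\nu},\qquad\|Y_{d+1}\|\le C\|Y_d\| .$$

By Perron's theorem in the form given in [21], a solution of such a system either vanishes eventually, or $\|Y_{m\nu}\|^{1/m}$ converges to the modulus of an eigenvalue of $M(\zeta)$. This proves (a).

If $G(\zeta)>1$, the second eigenvalue of $M(\zeta)$ has modulus less than one. So either $\|Y_d\|^{1/d}\to G(\zeta)$, or $(\pi_d(\zeta))_{d\ge0}$ decays geometrically. In the latter case it is a left eigenvector of $H$ in $\ell^2$, and $\zeta\in Z$. This proves the limit in (b). It also gives $\Lambda\setminus\Omega\subseteq Z$, because $|\pi_d(\lambda)b(\lambda)|\le1$.

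The operator $H-\zeta I$ is a compact perturbation of a block Toeplitz operator. Its symbol is singular at a point of the unit circle only if $M(\zeta)$ has an eigenvalue of modulus one, which is not the case outside $\Omega$. Thus $H-\zeta I$ is Fredholm on the connected set $\mathbb C\setminus\Omega$ [22]. It is invertible for large $|\zeta|$, so $Z$ is discrete there by the analytic Fredholm theorem.

For (c) we use the finite section theorem [22, chapter 2]: if an invertible Toeplitz operator with continuous symbol remains invertible after a compact perturbation, then the large finite sections of the sum have uniformly bounded inverses. For $\zeta\notin\mathcal E$ the limit symbol has winding number zero, so the theorem applies to $H-\zeta I$ when also $\zeta\notin Z$. By a Neumann series, $(\zeta I-H_d)^{-1}$ is then bounded for large $d$, uniformly on compact subsets of $\mathbb C\setminus(\mathcal E\cup Z)$.

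On such sets $\pi_d$ has no zeros for large $d$, and

$$|\pi_{d-1}/\pi_d|=\beta_d\,|e_d^T(\zeta I-H_d)^{-1}e_d|$$

is bounded. By (b), $d^{-1}\log|\pi_d|\to\log G$ pointwise. These functions are harmonic and locally uniformly bounded above, so the convergence is locally uniform.

Let $\Gamma$ consist of a level curve $G=\varrho'$ that avoids $Z$, with $\varrho'$ slightly larger than $\varrho$, and small circles around the finitely many points of $Z$ outside it. For large $d$, $\Gamma$ encloses $\Lambda$ and the eigenvalues of $H_d$, and $|\pi_d|\ge\varrho^d$ on $\Gamma$. By (5.1),

$$f(A)b-f_d^{\rm tr}=\frac1{2\pi\mathrm i}\int_\Gamma\frac{f(\zeta)}{\pi_d(\zeta)}(\zeta I-A)^{-1}u_{d+1}\,d\zeta=O(\varrho^{-d}).\qquad∎$$

The set $\Omega$ need not lie in the field of values of $A$. Truncation can therefore destroy convergence, and not just delay it.

**Example 5.2.** Let $\Lambda$ consist of the fifth roots of unity and arbitrarily many points with $|z|\le0.8$. The field of values is the regular pentagon, whose capacity $c$ is less than one. The Löwner ellipse of any subset containing the five roots is the unit disc.

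On the five roots, (2.1) forces equal weights. By John's theorem, the union of four roots and the disc $|z|\le0.8$ therefore has a Löwner ellipse of area $\pi\phi$, with an absolute constant $\phi<1$.

The number $\Phi_1$ depends continuously on the moments of order at most two of the weights $|b(\lambda)|^2$. It equals one for equal weights on the roots. Hence there is an absolute $\eta>0$ such that $\Phi_1>\max\{\phi,c^2\}$ whenever $|b(\lambda)|^2\ge(1-\eta)/5$ at each root.

For all such $b$, Corollary 4.6 gives $\beta_j\to1$ and $\alpha_j,\gamma_j\to0$, so that $G(z)=|z|$. The point $\zeta=-0.9$ lies outside the field of values, yet the residual norms of the truncated method grow at least at the rate $10/9$ per step. Moreover, (3.2) gives $\kappa_2(U_{d+1})\ge\frac12(\sqrt{\Phi_1}/c)^d$ from the first step on, for every matrix size.

## 6 Conclusions

For normal matrices, the truncated Arnoldi process has a monotone quantity that drives its vectors toward eigenvalues near algebraic curves. For $k=2$ the dominant eigenvector of the power method is replaced by the contact points of a Löwner ellipse, by a triangle, or by a parallelogram. The limit determines where and how fast the truncated method converges.

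Several questions remain open. We have not proved convergence of the coefficients for $k\ge3$, and our arguments do not cover nonnormal matrices. We have also not excluded eigenvalues of $A$ outside $\Omega$. By Theorem 5.1 they must belong to the spectrum of $H$, and we expect this to happen only for exceptional starting vectors.

## Appendix: Proofs

*Proof of Proposition 4.3.* We omit the hats, and $H$ now denotes the two-sided infinite tridiagonal matrix of limit coefficients.

Put $\delta_j=\beta_{j-1}\beta_j-\gamma_{j-1}\bar\gamma_j$, which is nonzero since $|\gamma_j|<\beta_j$. Solving (4.2) for $y_{j\pm1}$ shows that it is equivalent to $y_{j\pm1}=\ell_j^\pm y_j$, where

$$\ell_j^+=\frac{\beta_{j-1}(\lambda-\alpha_j)-\gamma_{j-1}\overline{(\lambda-\alpha_j)}}{\delta_j},\qquad \ell_j^-=\frac{\beta_j\overline{(\lambda-\alpha_j)}-\bar\gamma_j(\lambda-\alpha_j)}{\delta_j}. \tag{A.1}$$

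So a nonzero solution has no zero entry and is unique up to a factor. Also, $\lambda$ is compatible if and only if $\ell_j^+\ell_{j+1}^-=1$ for all $j$.

For the row vector $y$, (4.2) reads $yH=\lambda y$ and $yH^*=\bar\lambda y$. Hence $y(H^*H-HH^*)=0$. The diagonal of the commutator vanishes because $\beta_j^2-|\gamma_j|^2$ is constant. This gives

$$p_{j-2}y_{j-2}+q_{j-1}y_{j-1}+\bar q_jy_{j+1}+\bar p_jy_{j+2}=0, \tag{A.2}$$

where

$$p_j=\beta_j\gamma_{j+1}-\gamma_j\beta_{j+1},\qquad q_j=\beta_j(\alpha_{j+1}-\alpha_j)-\gamma_j\overline{(\alpha_{j+1}-\alpha_j)} .$$

The vectors $v_j$ satisfy (A.2) as well. Taking the inner product with $v_{j-1}$ yields

$$q_{j-1}=-\bar p_j\,v_{j-1}^*v_{j+2}. \tag{A.3}$$

Note that $\alpha_{j+1}-\alpha_j\mapsto q_j$ is an invertible real-linear map.

*The constant case.* Suppose that all $p_j$ vanish. Then $\gamma_j/\beta_j$ is constant. So are $\beta_j$ and $\gamma_j$, since $\beta_j^2-|\gamma_j|^2=\Phi$, and so is $\alpha_j$ by (A.3). Writing $\lambda=\alpha+\beta w+\gamma\bar w$, we find $\ell_j^+=w$ and $\ell_j^-=\bar w$. The compatible points are therefore those with $|w|=1$, that is, the points of $\partial\mathcal E$. By Lemma 4.2 applied to $v_0,v_1$, every ellipse containing $\mathcal S$ has area at least $\pi\Phi$. This is the area of $\mathcal E$, so (a) holds.

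*Periodicity.* Suppose that some $p_j\ne0$. By (A.2), some five consecutive vectors are linearly dependent. Let $\nu\ge3$ be minimal such that $g_j=v_j^*v_{j+\nu}$ is not identically zero; then $\nu\in\{3,4\}$. Evaluate $v_j^*Av_{j+\nu-1}$ and $v_j^*A^*v_{j+\nu-1}$, letting the matrix act first on the right vector and then on the left one. We obtain

$$\beta_{j+\nu-1}g_j=\beta_{j-1}g_{j-1},\qquad\bar\gamma_{j+\nu-1}g_j=\bar\gamma_{j-1}g_{j-1}. \tag{A.4}$$

Hence no $g_j$ vanishes, and $\gamma_j/\beta_j$ has period $\nu$. So do $\beta_j$, $\gamma_j$ and $p_j$, and then $g_j=g$ is constant.

If $\nu=4$, (A.3) gives $q_j=0$, so $\alpha_j$ is constant. If $\nu=3$, it gives $q_j=-\bar p_{j+1}g$. Then $\alpha_{j+1}-\alpha_j$ has period 3, and so does the bounded sequence $\alpha_j$.

*The multiplier.* Let $\lambda$ be compatible, with solution $y$. By periodicity and uniqueness, $y_{j+\nu}=\theta y_j$ for some $\theta$. We show that $\theta$ does not depend on $\lambda$. For $\nu=4$, (A.2) gives $\theta=-p_{j-2}/\bar p_j$ at any $j$ with $p_j\ne0$.

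For $\nu=3$ we prove that $\theta=g$. Put $\sigma_j=\bar y_jy_{j+1}\ne0$. Multiply the first equation in (4.2) by $\bar y_j$ and the conjugate of the second by $y_j$, and subtract. This shows that $J=\beta_j\sigma_j-\gamma_j\bar\sigma_j$ is independent of $j$, and therefore

$$\Phi\sigma_j=\beta_jJ+\gamma_j\bar J. \tag{A.5}$$

Thus $\sigma_j$ has period 3. As $\sigma_{j+3}=|\theta|^2\sigma_j$, we get $|\theta|=1$. Next, (A.2) with $j+2$ in place of $j$ becomes

$$p_j(1-\bar g\theta)\,y_j+\bar p_{j+2}(\theta-g)\,y_{j+1}=0 .$$

Assume that $\theta\ne g$. Since $|1-\bar g\theta|=|\theta-g|$, we have $\bar p_{j+2}y_{j+1}=\omega p_jy_j$ with a constant $\omega$ of modulus one. Consequently no $p_j$ vanishes, and $|y_j|/|p_{j+2}|$ is constant. Scale $y$ so that this constant is one. Then $\sigma_j=\omega p_jp_{j+2}$, and

$$\sum_{j=0}^2p_{j+1}\sigma_j=3\omega p_0p_1p_2\ne0 .$$

On the other hand, the definition of $p_j$ and periodicity give $\sum_{j=0}^2p_{j+1}\beta_j=\sum_{j=0}^2p_{j+1}\gamma_j=0$. By (A.5) the sum above vanishes, a contradiction.

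*The set $\mathcal S$.* It follows componentwise that $v_{j+\nu}=\theta v_j$. By minimality of $\nu$, the matrix $V=[v_1,\dots,v_\nu]$ has orthonormal columns, and $AV=VK$ for a $\nu\times\nu$ matrix $K$. The eigenvalues of $K$ are $\nu$ distinct points of $\Lambda$, and they are compatible. Conversely, if $\lambda$ is compatible, then $(y_1,\dots,y_\nu)$ is a left eigenvector of $K$. So $\mathcal S$ is the spectrum of $K$.

If $\nu=4$, conjugation by $\operatorname{diag}(1,-1,1,-1)$ changes the sign of $K-\alpha I$. Hence $\mathcal S$ is symmetric about $\alpha$. It does not lie on a line, by Lemma 4.2 and $\Phi>0$. ∎

*Proof of Lemma 4.4.* Here the coefficients without hats are those of the actual process, and all indices stay within a bounded distance of $j_m$.

Form $\ell_j^\pm$ as in (A.1). Since $|\delta_j|\ge\sqrt{\Phi_{j-1}\Phi_j}\ge\Phi_1$, these numbers are bounded, and (4.1) gives

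$$u_{j\pm1}(\lambda)=\ell_j^\pm u_j(\lambda)+O(\rho),\qquad(1-\ell_j^+\ell_{j+1}^-)\,u_j(\lambda)=O(\rho).$$

If $\lambda\notin\mathcal S$, the factor in the second relation has a nonzero limit for some $j=j_m+i$ with $0\le i<12$. Then $u_j(\lambda)=O(\rho)$ for this $j$, and the first relation extends the bound to the other indices. Thus the $u_j$ lie within $O(\rho)$ of $\mathcal V_{\mathcal S}$.

Now consider type (b). Put $\theta_j=u_j^*u_{j+\nu}$ and $\xi_j=u_{j+\nu}-\theta_ju_j$. Fix $j$, and let $B=A$ if $\nu=3$ and $B=A-\alpha_jI$ if $\nu=4$. We claim that

$$\xi_i=O(\rho),\qquad\xi_i^*Bu_l=O(\rho^2),\qquad\xi_i^*B^*u_l=O(\rho^2) \tag{A.6}$$

for all $i,l$ if $\nu=3$, and for $l-i$ odd if $\nu=4$.

Let $\nu=3$. The orthonormal vectors $u_i,u_{i+1},u_{i+2}$ lie within $O(\rho)$ of the three-dimensional invariant subspace $\mathcal V_{\mathcal S}$. Hence $u_{i+3}$, $Au_l$ and $A^*u_l$ lie within $O(\rho)$ of their span. Since $\xi_i$ is the component of $u_{i+3}$ orthogonal to this span, (A.6) follows.

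Let $\nu=4$, and put $g_i=u_i^*u_{i+3}$. The computation leading to (A.4), carried out at distance three, gives

$$\beta_{i+2}g_i=\beta_{i-1}g_{i-1}+O(\rho),\qquad\bar\gamma_{i+2}g_i=\bar\gamma_{i-1}g_{i-1}+O(\rho).$$

The limit of $\gamma_i/\beta_i$ is nonconstant with period 4, so it does not have period 3. Eliminating $g_{i-1}$ therefore gives $g_i=O(\rho)$ for some $i$, and then for all $i$ by the first relation.

Normality and (3.1) give $U(H^*H-HH^*)=AR-RH$. So (A.3) holds for the actual process up to $O(\rho)$. It follows that $q_i=O(\rho)$, and hence $\alpha_{i+1}-\alpha_i=O(\rho)$.

The vectors $u_i,\dots,u_{i+3}$ are orthonormal up to $O(\rho)$ and lie within $O(\rho)$ of the four-dimensional space $\mathcal V_{\mathcal S}$. The inner products of $u_{i+4}$ with the last three of them are $O(\rho)$, so $\xi_i=O(\rho)$. If $l-i$ is odd, then by (4.1) both $Bu_l$ and $B^*u_l$ lie within $O(\rho)$ of $\operatorname{span}\{u_{l-1},u_{l+1}\}$, and hence of $\operatorname{span}\{u_i,u_{i+2}\}$. As $\xi_i$ is orthogonal to $u_i$ and $u_{i+2}$, (A.6) follows.

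In both cases, inserting $u_{i+\nu}=\theta_iu_i+\xi_i$ and using (A.6) gives

$$u_{i+\nu}^*Bu_{l+\nu}=\bar\theta_i\theta_l\,u_i^*Bu_l+O(\rho^2). \tag{A.7}$$

For $\{i,l\}=\{j,j+1\}$ the shift in $B$ drops out. With $\omega=\bar\theta_{j+1}\theta_j$ we obtain

$$\beta_{j+\nu}=\omega\beta_j+O(\rho^2),\qquad\gamma_{j+\nu}=\bar\omega\gamma_j+O(\rho^2).$$

Now $|\theta_i|^2=1-\|\xi_i\|^2$, so $|\omega|=1+O(\rho^2)$. Since the $\beta_i$ are real and at least $\sqrt{\Phi_1}$, the first relation forces $\omega=1+O(\rho^2)$. This proves the bounds for $\beta_j$ and $\gamma_j$. For $\nu=3$, the choice $i=l=j$ in (A.7) gives the bound for $\alpha_j$. ∎

## References

1. D. Palitta, M. Schweitzer, V. Simoncini. Sketched and truncated polynomial Krylov methods: Evaluation of matrix functions. arXiv:2306.06481.
2. Y. Saad. *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.
3. A. Cortinovis, D. Kressner, Y. Nakatsukasa. Speeding up Krylov subspace methods for computing $f(A)b$ via randomization. *SIAM J. Matrix Anal. Appl.* 45 (2024).
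4. A. Koskela. Approximating the matrix exponential of an advection-diffusion operator using the incomplete orthogonalization method. In *ENUMATH 2013*, Springer, 2015.
5. Y. Nakatsukasa, J. A. Tropp. Fast and accurate randomized algorithms for linear systems and eigenvalue problems. *SIAM J. Matrix Anal. Appl.* 45 (2024).
6. S. Güttel, M. Schweitzer. Randomized sketching for Krylov approximations of large-scale matrix functions. *SIAM J. Matrix Anal. Appl.* 44 (2023).
7. V. Faber, T. Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. *SIAM J. Numer. Anal.* 21 (1984).
8. S. Güttel, I. Simunec. A sketch-and-select Arnoldi process. arXiv:2306.03592.
9. A. Draganescu, F. Spinu. Sharp estimates for the convergence rate of Orthomin(k) for a class of linear systems. arXiv:1109.2669.
10. H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11 (1959).
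11. G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.* 11 (1968).
12. V. Faber, J. Liesen, P. Tichý. On the Forsythe conjecture. arXiv:2209.14579.
13. M. J. Colbrook, G. Stepaniants, A. Townsend. A proof of the Forsythe conjecture for the two-step restarted conjugate gradient method. arXiv:2608.02852.
14. M. J. Colbrook, G. Stepaniants, A. Townsend. A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659.
15. E. Vecharynski, J. Langou. The cycle-convergence of restarted GMRES for normal matrices is sublinear. arXiv:0806.3260.
16. C. A. Berger, B. I. Shaw. Selfcommutators of multicyclic hyponormal operators are always trace class. *Bull. Amer. Math. Soc.* 79 (1973).
17. M. Putinar, N. Stylianopoulos. Finite-term relations for planar orthogonal polynomials. *Complex Anal. Oper. Theory* 1 (2007).
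18. F. John. Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*, Interscience, 1948.
19. T. Kövari, Ch. Pommerenke. On Faber polynomials and Faber expansions. *Math. Z.* 99 (1967).
20. T. A. Manteuffel. The Tchebychev iteration for nonsymmetric linear systems. *Numer. Math.* 28 (1977).
21. M. Pituk. More on Poincaré's and Perron's theorems for difference equations. *J. Difference Equ. Appl.* 8 (2002).
22. A. Böttcher, B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.
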